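\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A short proof of an amended limit theorem for two-step
empirical likelihood estimation of abundance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For capture--recapture data with covariates missing at random, Liu, Liu, Li
and Zhang proposed a two-step empirical likelihood method under Binomial and
Poisson regression models. Their main theorem gives a normal limit for the
estimator and a scaled chi-square limit for the likelihood ratio of the
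abundance. We derive both limits from an exact identity: the log-likelihood
is a slowly varying function of the abundance minus three nonnegative terms,
all of which vanish at the Horvitz--Thompson estimator. The proof needs no
expansion of a Lagrange multiplier and applies to the global maximizer.
Besides the original model and nondegeneracy assumptions, we use a local
domination condition, which holds if the covariates and capture counts have
finite second moments. A counterexample shows that the original statement is
false without some such condition. We also correct the row and column of the
limiting covariance that belong to the complete-case probability. The limits
for the abundance, the regression parameter and the likelihood ratio are as
originally stated.
\end{abstract}

\section{Introduction}\label{s:intro}

The size of a closed population is commonly estimated from capture--recapture
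data by modelling the number of captures of an individual in terms of its
covariates. Huggins \cite{huggins} and Alho \cite{alho} estimated the
regression parameter by conditional likelihood and the abundance by a
Horvitz--Thompson sum. Liu, Li and Qin \cite{llq} worked instead with a full
likelihood, in which the covariate distribution is handled by empirical
likelihood. That approach was extended in \cite{mar} to covariates missing at
random, provided that the always observed covariates are discrete.

Liu, Liu, Li and Zhang \cite{source} removed this restriction. They first fit
a logistic model for non-missingness and then insert the fit into the
empirical likelihood of the complete cases. The parameters of the second step
are the abundance $N$, the regression parameter $\beta$ and the probability
$\alpha$ of being a complete case. Their main result,
\cite[Theorem~2]{source}, states that the estimator of $(N,\beta,\alpha)$ is
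asymptotically normal and that the likelihood ratio for $N$ has a scaled
$\chi^2_1$ limit. It is expressed through the blocks of a joint quadratic
expansion in five groups of variables: these three parameters, the logistic
parameter and a Lagrange multiplier, which is then eliminated. The proof is
in an online supplement that we have not seen.

In this article, we prove the theorem without that joint expansion. A change
of the empirical likelihood weights splits the log-likelihood into a Binomial
likelihood, a concave conditional likelihood and the ordinary empirical
likelihood for one scalar mean. Apart from a Stirling term, the three parts
can be maximized at the same time, by choosing first $\beta$, then $\alpha$
and then $N$. The resulting point is the Horvitz--Thompson estimator. Any
global maximizer must therefore nearly maximize each part. This one
comparison gives consistency, the rate of convergence and the linear
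representation of the estimator. The scores of the three parts are
uncorrelated, so the covariance takes only a few lines to compute.

The ingredients have a history. Comparing full and conditional estimators by
separating a Binomial factor is due to Sanathanan \cite{sanathanan} for
parametric models; see also \cite{fewster}. The change of weights is the usual
one in biased sampling \cite{vardi,qin}. Without missing data, the empirical
and conditional likelihood estimators are known to be asymptotically
equivalent, with a sharper rate than we need
\cite{llq}, \cite[Proposition~1]{penalized}. We also use the convexity argument
of \cite{hp} and Owen's quadratic approximation for a mean \cite{owen}, in a
plug-in form as in \cite{hmv}, and we include their short proofs. Our
contribution is to obtain the equivalence first, from nonnegativity, and to
deduce the theorem from it.

The statement in \cite{source} needs two amendments, and we prove that neither
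can be avoided. First, its first-moment assumptions do not imply a
nondegenerate normal limit. We replace them by a local domination condition.
This condition is weaker than the usual domination of second derivatives, and
it holds whenever the covariates and counts of captured individuals have
finite second moments. Second, the stated covariance omits a term in the row
and column for $\alpha$. This term does not affect $N$, $\beta$ or the
likelihood ratio.

Section~\ref{s:like} sets out the model, derives the identity and states the
results. Section~\ref{s:con} contains a brief discussion. The theorem is
proved in Appendix~\ref{a:main}. Appendix~\ref{a:amend} deals with the two
amendments and is not used in that proof.

\section{Two-step empirical likelihood inference}\label{s:like}

\subsection{Model and data}

The population consists of $N_0$ independent copies of $(Z,D,R)$. Here
$Z=(1,X^\T,Y^\T)^\T$ is the covariate, $D$ is the number of captures, and $R$
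indicates that $Y$ is recorded. Given $Z=z$, the count $D$ is either Binomial
with $K$ trials and log odds $\beta^\T z$, or Poisson with log mean
$\beta^\T z$. Write $f(k,z;\beta)$ for its mass function and $v_f(z;\beta)$
for its variance. For $k\ge1$,
\[
P(R=1\mid Z=z,D=k)=\pi(x,k;\eta)=[1+\exp\{-(1,x^\T,k)\eta\}]^{-1}.
\]
Put $W=(1,X^\T,D)^\T$ and $\theta=(\beta,\eta)$, with true value $\theta_0$.
Let $\delta=R\,I(D>0)$ indicate a complete case. Its conditional mean and the
corresponding inverse weight are
\[
\phi(z;\theta)=\sum_{k\ge1}\pi(x,k;\eta)f(k,z;\beta),\qquad
w(z;\theta)=1/\phi(z;\theta),
\]
and $\alpha_0=P(\delta=1)\in(0,1)$. Functions written without arguments are
evaluated at a generic individual and at $\theta_0$.

Number the complete cases $1,\dots,m$ and the other captured individuals
$m+1,\dots,n$. The first-step estimator $\wh\eta$ maximizes
\[
\ell_\pi(\eta)=\sum_{i\le m}\log\pi(x_i,d_i;\eta)
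+\sum_{m<i\le n}\log\{1-\pi(x_i,d_i;\eta)\}.
\]
For $N\ge m$ and $0<\alpha<1$, the second-step log-likelihood is
\begin{equation}\label{e:ell}
\ell(N,\beta,\alpha)=\log\binom Nm+(N-m)\log(1-\alpha)
+\sum_{i\le m}\log f(d_i,z_i;\beta)+\max_p\sum_{i\le m}\log(mp_i).
\end{equation}
The maximum is over probability vectors with
$\sum p_i\phi(z_i;\beta,\wh\eta)=\alpha$, and is $-\infty$ if there are none.
In \cite{source} it is written as
$-\sum\log[1+\xi\{\phi(z_i;\beta,\wh\eta)-\alpha\}]$, where $\xi$ is a
Lagrange multiplier.

Let $(\wh N,\wh\beta,\wh\alpha)$ maximize $\ell$ globally, exactly or up to
$o_p(1)$. The abundance may range over the integers or, through the gamma
function, over the reals. The likelihood ratio is
\[
R(N)=2\Bigl\{\ell(\wh N,\wh\beta,\wh\alpha)
-\sup_{\beta,\alpha}\ell(N,\beta,\alpha)\Bigr\}.
\]

\subsection{A decomposition of the empirical likelihood}

Write $w_i(\beta)=w(z_i;\beta,\wh\eta)$ and substitute
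$p_i=\alpha w_i(\beta)q_i$ in \eqref{e:ell}. The two constraints become
$\sum q_i=1$ and $\sum q_iw_i(\beta)=1/\alpha$, and
\begin{equation}\label{e:split}
\ell(N,\beta,\alpha)=\log\Bigl\{\binom Nm\alpha^m(1-\alpha)^{N-m}\Bigr\}
+\ell_c(\beta,\wh\eta)+\max_q\sum_{i\le m}\log(mq_i).
\end{equation}
Here $\ell_c(\theta)=\sum_{i\le m}\log\{f(d_i,z_i;\beta)/\phi(z_i;\theta)\}$
is the conditional log-likelihood, up to a term free of $\beta$. It is concave
in $\beta$, since each ratio $\phi/f$ is a positive combination of the
functions $\exp\{(k-d_i)\beta^\T z_i\}$. Define
\[
\wt\beta=\arg\max_\beta\ell_c(\beta,\wh\eta),\qquad
\wt N=\sum_{i\le m}w_i(\wt\beta),\qquad \wt\alpha=m/\wt N .
\]
Let $\kappa(N)$ be the value of the first term of \eqref{e:split} at
$\alpha=m/N$. Then
\begin{equation}\label{e:identity}
\ell(N,\beta,\alpha)=\kappa(N)+\ell_c(\wt\beta,\wh\eta)-\Delta(N,\beta,\alpha),
\qquad \Delta=\Delta_1+\Delta_2+\Delta_3,
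\end{equation}
where
\begin{align*}
\Delta_1(N,\alpha)&=m\log\frac{m/N}{\alpha}+(N-m)\log\frac{1-m/N}{1-\alpha},\\
\Delta_2(\beta)&=\ell_c(\wt\beta,\wh\eta)-\ell_c(\beta,\wh\eta),\\
\Delta_3(\beta,\alpha)&=-\max\Bigl\{\sum\log(mq_i):\ q_i\ge0,\ \sum q_i=1,\
\sum q_iw_i(\beta)=1/\alpha\Bigr\}.
\end{align*}
\emph{All three terms are nonnegative, and all three vanish at}
$(\wt N,\wt\beta,\wt\alpha)$. For $\Delta_3$, take $q_i=1/m$. At an exact
maximizer over real $N$, their sum is therefore at most
$\kappa(\wh N)-\kappa(\wt N)$. We shall see that this difference is $o_p(1)$.

\subsection{Limiting distributions}

Let dots denote derivatives of $\phi$, write $x^{\otimes2}=xx^\T$, and put
\begin{equation}\label{e:moments}
\begin{gathered}
\varphi=\E(1/\phi),\qquad \gamma=\varphi-1/\alpha_0,\qquad
b=\E(\dot\phi_\beta/\phi),\qquad c=\E(\dot\phi_\eta/\phi),\\
J=\E(\phi v_fZ^{\otimes2})+\E(\ddot\phi_{\beta\beta})
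-\E(\dot\phi_\beta^{\otimes2}/\phi),\qquad
M=\E(\ddot\phi_{\beta\eta})-\E(\dot\phi_\beta\dot\phi_\eta^\T/\phi),\\
U=\E\{I(D>0)\pi(1-\pi)W^{\otimes2}\}.
\end{gathered}
\end{equation}
To state the theorem in the notation of \cite{source}, define the blocks
$V_{ij}=V_{ji}^\T$ by
\begin{equation}\label{e:V}
\begin{gathered}
V_{11}=-\frac{\alpha_0}{1-\alpha_0},\qquad V_{13}=-\frac1{1-\alpha_0},\qquad
V_{33}=\varphi-\frac1{1-\alpha_0},\\
V_{22}=-J,\qquad V_{23}=-b,\qquad V_{24}=-M,\qquad V_{43}=-c,\\
V_{25}=-\alpha_0^2b,\qquad V_{35}=\alpha_0^2\varphi,\qquad
V_{45}=-\alpha_0^2c,\qquad V_{55}=\alpha_0^4\gamma,
\end{gathered}
\end{equation}
with $V_{12}$, $V_{14}$ and $V_{15}$ zero. The main text of \cite{source}
prints only $V_{11}$ and the pattern of zeros. We have recomputed the other
blocks as the limiting second derivatives of the Lagrangian form of $\ell/N_0$
in $(N/N_0,\beta,\alpha,\eta,\xi)$, at the true values and $\xi=1/\alpha_0$.
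They have the same form as those printed in the companion paper
\cite{inflated}. Set
\begin{gather*}
S_{11}=(V_{ij}-V_{i5}V_{55}^{-1}V_{5j})_{i,j\le3}
=\begin{pmatrix}V_{11}&S_{1112}\\S_{1121}&S_{1122}\end{pmatrix},\qquad
S_{12}=(V_{i4}-V_{i5}V_{55}^{-1}V_{54})_{i\le3},\\
\Sigma=-S_{11}^{-1}-S_{11}^{-1}S_{12}U^{-1}S_{12}^\T S_{11}^{-1},\qquad
s=S_{1112}S_{1122}^{-1}S_{1121},
\end{gather*}
and let $\sigma^2$ be the first diagonal entry of $\Sigma$. We use two
conditions.

\begin{itemize}
\item[(C1)] The matrix $U$ is positive definite and $\Sigma$ is well defined.
That is, each expectation in \eqref{e:moments} is finite, and $V_{55}$ and
$S_{11}$ are invertible.
\item[(C2)] There is a variable $\rho=\rho(Z,D,R)\ge1$ with
$\E(\rho^2)<\infty$ such that, whenever $\|\theta-\theta_0\|\le1/\rho$,
\[
\delta\|\nabla^2\log\phi(Z;\theta)\|+\delta\|\nabla^2\log f(D,Z;\beta)\|
+I(D>0)\|\nabla^2\log\pi(X,D;\eta)\|\le\rho^2 .
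\]
\end{itemize}
Condition (C1) spells out what is presupposed in \cite{source}. Condition (C2)
is the added one, and is discussed in Section~\ref{s:amend}. We do not need
the further assumptions of \cite{source} that $\E\|X\|$ and $\E(D)$ are finite
and that $\Sigma$ is positive definite.

\begin{theorem}\label{t:main}
Assume (C1) and (C2). Let $\zeta$ be the first column of
$S_{11}^{-1}S_{12}$, and let $e_\alpha=(0,\dots,0,1)^\T$. As $N_0\to\infty$,
\begin{itemize}
\item[(a)] $N_0^{1/2}\{\wh N/N_0-1,(\wh\beta-\beta_0)^\T,
\wh\alpha-\alpha_0\}^\T$ converges in distribution to a centred normal vector
with covariance
\[
\Sigma_*=\Sigma-\zeta e_\alpha^\T-e_\alpha\zeta^\T,
\]
which agrees with $\Sigma$ outside the last row and column;
\item[(b)] $(s-V_{11})\sigma^2>0$, and $R(N_0)/\{(s-V_{11})\sigma^2\}$
converges in distribution to $\chi^2_1$.
\end{itemize}
\end{theorem}

\subsection{The two amendments}\label{s:amend}

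The usual hypothesis for a second-order Taylor expansion is that the left side
of (C2) is bounded by an integrable variable $H$ on a fixed ball of radius
$\varepsilon$ about $\theta_0$. This implies (C2), with
$\rho^2=1+H+\varepsilon^{-2}$. Because the ball in (C2) may depend on the
individual, second moments also suffice.

\begin{proposition}\label{p:moments}
Under (C1), condition (C2) holds if $\E\{I(D>0)(\|Z\|^2+D^2)\}<\infty$.
\end{proposition}

\begin{proposition}\label{p:needed}
(a) Under (C1) and (C2), no positive definite matrix of the form $\Sigma$ can
be the limiting covariance in Theorem~\ref{t:main}(a). This holds for every
choice of the blocks in which $V_{11}=-\alpha_0/(1-\alpha_0)$ and the first
row of $S_{12}$ is zero, as printed in \cite{source}.

(b) For each $p\in(1,2)$ there is a Binomial model in which (C1) holds,
$\Sigma$ is positive definite and $Z$ has all moments of order less than $p$,
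but $N_0^{1/2}(\wh\beta-\beta_0)$ has no nondegenerate normal limit.
\end{proposition}

\section{Conclusion and discussion}\label{s:con}

Under (C1) and (C2), identity \eqref{e:identity} reduces the two-step
empirical likelihood to a concave likelihood and two scalar problems. It also
shows where the extra covariance term comes from. The matrix $\Sigma$ has the
form of Pierce's variance reduction formula for an estimated nuisance
parameter \cite{pierce}. That form is appropriate for $N$ and $\beta$, which
do not depend on the missingness mechanism. The probability $\alpha$ does
depend on it, through the derivative $\E(\dot\phi_\eta)$, and this derivative
produces the additional term.

The decomposition also holds for the one-inflated models of \cite{source}.
Our proof uses concavity of the conditional likelihood, which need not hold
there, and we make no claim about those models.

\appendix
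\section{Proof of Theorem~\ref{t:main}}\label{a:main}

\subsection{Notation}

We use the local coordinates
\[
v=(t,h^\T,a)^\T=N_0^{1/2}\{N/N_0-1,(\beta-\beta_0)^\T,\alpha-\alpha_0\}^\T,
\qquad u=N_0^{1/2}(\eta-\eta_0),
\]
with hats and tildes for the estimators. Assertions about the sample are
understood to hold with probability tending to one.

The conditional score is
$\psi_c=\delta\nabla_\beta\log(f/\phi)=\delta Z\{D-\E(D\mid Z,\delta=1)\}$.
Its variance equals $-\E\{\delta\nabla_\beta^2\log(f/\phi)\}=J$, so $J$ is
positive semidefinite. Jensen's inequality and $V_{55}\ne0$ give $\gamma>0$.
Put
\[
A=\begin{pmatrix}\alpha_0&0&1\\0&I&0\\0&-b^\T&1/\alpha_0\end{pmatrix},\qquad
\Lambda=\diag\Bigl\{\frac1{\alpha_0(1-\alpha_0)},\,J,\,\frac1\gamma\Bigr\},
\qquad B=\begin{pmatrix}0\\J^{-1}M\\-c^\T\end{pmatrix}.
\]
Substituting $\varphi=\gamma+1/\alpha_0$ in \eqref{e:V} gives
\begin{equation}\label{e:factor}
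-S_{11}=A^\T\Lambda A,\qquad -S_{12}=A^\T\Lambda B .
\end{equation}
The first identity and (C1) show that $J$ and $-S_{11}$ are positive definite,
so that $B$ is defined. Finally, let
\[
\psi=\begin{pmatrix}\delta-\alpha_0\\J^{-1}\psi_c\\\delta(1/\alpha_0-w)
\end{pmatrix},\qquad \psi_\pi=I(D>0)(R-\pi)W .
\]
These are centred and square integrable; note that $\E(\delta w)=1$ and
$\E(\delta w^2)=\varphi$. Let $G=(G_1,G_2^\T,G_3)^\T$ and $G_\pi$ be their
sums over the population, divided by $N_0^{1/2}$.

\subsection{Three lemmas}

We need one form of the law of large numbers. Let $F(\theta)$ be a function of
one individual that is continuous in $\theta$ and has an integrable bound on
$\|\theta-\theta_0\|\le1/\rho$. Then
\begin{equation}\label{e:lln}
N_0^{-1}\sum_{i\le N_0}F_i(\theta)=\E F(\theta_0)+o_p(1)
\end{equation}
uniformly on any ball about $\theta_0$ whose radius times $\max_i\rho_i$ is
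$o_p(1)$. Indeed, for each $\varepsilon>0$ the differences
$|F_i(\theta)-F_i(\theta_0)|$ are bounded by their suprema over
$\|\theta-\theta_0\|\le\varepsilon/\rho_i$. The mean of this supremum tends to
zero with $\varepsilon$, by dominated convergence. Since $\E(\rho^2)<\infty$,
we have $\max_i\rho_i=o_p(N_0^{1/2})$, so radii of order $N_0^{-1/2}$ are
allowed. For bounded $F$ we may take $\rho=1$, and any radius $o_p(1)$ is
allowed.

\begin{lemma}\label{l:taylor}
Uniformly for bounded $(h,u)$, with $w_i=w(z_i;\theta)$ and
$\bar w=m^{-1}\sum_{i\le m}w_i$,
\begin{gather}
\ell_\pi(\eta)-\ell_\pi(\eta_0)=u^\T G_\pi-\tfrac12u^\T Uu+o_p(1),
\label{e:pi}\\
\ell_c(\beta,\eta)-\ell_c(\beta_0,\eta)
=h^\T(JG_2-Mu)-\tfrac12h^\T Jh+o_p(1),\label{e:c}\\
N_0^{-1/2}m(\bar w-1/\alpha_0)=-G_3-b^\T h-c^\T u+o_p(1),\label{e:w}\\
N_0^{-1}\sum_{i\le m}(w_i-\bar w)^2=\gamma+o_p(1),\qquad
\max_{i\le m}w_i=o_p(N_0^{1/2}).\label{e:w2}
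\end{gather}
\end{lemma}

\begin{proof}
Equations \eqref{e:pi} and \eqref{e:c} are Taylor's formula at $\theta_0$,
with \eqref{e:lln} applied to the Hessians in (C2). In \eqref{e:c} the terms
involving $u$ alone cancel.

Next, $\delta\nabla\log\phi$ is square integrable. For its $\beta$ part this is
in (C1). Its $\eta$ part is $\delta\,\E\{(1-\pi)W\mid Z,\delta=1\}$, whose
second moment is at most the trace of $U$. Enlarging $\rho$ preserves (C2), so
we may assume $\delta\|\nabla\log\phi\|\le\rho$ at $\theta_0$. This gradient is
then at most $2\rho$ on $\|\theta-\theta_0\|\le1/\rho$, and on that ball
\[
\delta w(Z;\theta)\le e^2\delta w(Z;\theta_0),\qquad
\delta\|\nabla w(Z;\theta)\|\le2e^2\rho\,\delta w(Z;\theta_0).
\]
The first bound is square integrable, which gives the claim about
$\max_iw_i$. The second is integrable by the Cauchy--Schwarz inequality. Thus
\eqref{e:lln} applies to $\delta\nabla w$, $\delta w$ and $\delta w^2$, whose
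means are $-(b^\T,c^\T)^\T$, $1$ and $\varphi$. The mean value theorem and
$m/N_0\to\alpha_0$ now give \eqref{e:w} and \eqref{e:w2}.
\end{proof}

\begin{lemma}\label{l:tilde}
The estimators $\wh\eta$ and $\wt\beta$ exist, and
\begin{equation}\label{e:linear}
\wh u=U^{-1}G_\pi+o_p(1),\qquad A\wt v=G-B\wh u+o_p(1).
\end{equation}
Moreover, for some constant $c_0>0$,
\begin{equation}\label{e:growth}
\Delta_2(\beta)\ge c_0(\|h-\wt h\|-1)\quad\text{for all }\beta .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:pi}, the concave function $\ell_\pi$ is smaller on the sphere of
any fixed radius about $u=U^{-1}G_\pi$ than at its centre. It therefore has a
maximizer, and all its maximizers lie inside the sphere. The same argument
applied to \eqref{e:c} gives $\wt h=G_2-J^{-1}M\wh u+o_p(1)$. Hence, uniformly
for bounded $h$,
\begin{equation}\label{e:D2}
2\Delta_2=(h-\wt h)^\T J(h-\wt h)+o_p(1).
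\end{equation}
In particular $\Delta_2\ge c_0$ on the unit sphere about $\wt h$, and
convexity gives \eqref{e:growth}.

Define $L_1=N_0^{-1/2}(N\alpha-m)$ and
$L_3=N_0^{-1/2}\sum_{i\le m}\{w_i(\beta)-1/\alpha\}$. If $h=O_p(1)$, then
\eqref{e:w} shows that $L_3=O_p(1)$ if and only if $a=O_p(1)$. If $a=O_p(1)$,
then $L_1=O_p(1)$ if and only if $t=O_p(1)$. In these respective cases,
\begin{equation}\label{e:L}
L_3=a/\alpha_0-b^\T h-c^\T\wh u-G_3+o_p(1),\qquad
L_1=\alpha_0t+a-G_1+o_p(1).
\end{equation}
Both $L_1$ and $L_3$ vanish at $\wt v$, which gives the first and last rows of
the second equation in \eqref{e:linear}.
\end{proof}

\begin{lemma}\label{l:quad}
If a random point $(N,\beta,\alpha)$ satisfies either $v=O_p(1)$ or
$\Delta=O_p(1)$, then it satisfies both, and
\[
2\Delta=-(v-\wt v)^\T S_{11}(v-\wt v)+o_p(1).
\]
\end{lemma}

\begin{proof}
In either case $h=O_p(1)$, by \eqref{e:growth}, so \eqref{e:D2} holds.

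For $\Delta_3$, put $w_i^\circ=N_0^{-1/2}\{w_i(\beta)-\bar w\}$. These numbers
sum to zero, so \eqref{e:w2} gives
\begin{equation}\label{e:log}
\sum\log(1+\tau w_i^\circ)=-\gamma\tau^2/2+o_p(1)
\qquad\text{whenever }\tau=O_p(1).
\end{equation}
The mean constraint on $q$ reads $\sum mq_iw_i^\circ=-L_3$. Since
$\log x\le x-1$, every feasible $q$ satisfies
$\sum\log\{mq_i(1+\tau w_i^\circ)\}\le-\tau L_3$. Therefore
\[
\Delta_3\ge\tau L_3-\gamma\tau^2/2+o_p(1).
\]
Taking $\tau=\operatorname{sign}(L_3)$ shows that $L_3=O_p(1)$ if
$\Delta=O_p(1)$. Thus $L_3$ and $a$ are $O_p(1)$ in either case. Taking
$\tau=L_3/\gamma$ now gives $2\Delta_3\ge L_3^2/\gamma+o_p(1)$. Conversely, the
weights $mq_i=1+\tau w_i^\circ$ with $\tau=-L_3/\sum(w_i^\circ)^2$ are
feasible, and \eqref{e:log} gives the reverse inequality. Hence
$2\Delta_3=L_3^2/\gamma+o_p(1)$.

For $\Delta_1$, Taylor's formula in $m/N$ gives, for some $\alpha_*$ between
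$m/N$ and $\alpha$,
\begin{equation}\label{e:D1}
2\Delta_1=\frac{N(m/N-\alpha)^2}{\alpha_*(1-\alpha_*)}\ge4m(m/N-\alpha)^2 .
\end{equation}
So $m/N=\alpha_0+O_p(N_0^{-1/2})$ in either case. It follows that $t=O_p(1)$
and $2\Delta_1=L_1^2/\{\alpha_0(1-\alpha_0)\}+o_p(1)$.

By \eqref{e:L}, the vector with blocks $L_1$, $h-\wt h$ and $L_3$ equals
$A(v-\wt v)+o_p(1)$. Add the three terms and use \eqref{e:factor}.
\end{proof}

\subsection{Completion of the proof}

\emph{Step 1: $\wh v=\wt v+o_p(1)$.}
Put $r(x)=\log\Gamma(x+1)-x\log x+x$, so that
$\kappa(N)=r(N)-r(N-m)-r(m)$. Since
$r''(x)=\sum_{j\ge1}(x+j)^{-2}-1/x<0$, the function $\kappa$ decreases from
$\kappa(m)=0$. By Stirling's formula, $r(x)-\frac12\log x$ has a finite limit
at infinity. Hence $\kappa(N_0)=O_p(\log N_0)$, and
\begin{equation}\label{e:kappa}
\kappa(N)=\kappa(N_0)+o_p(1)\qquad\text{whenever }N/N_0=1+o_p(1).
\end{equation}
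Write $\wh\Delta=\Delta(\wh N,\wh\beta,\wh\alpha)$. Comparing the two
estimators in \eqref{e:identity} gives
\begin{equation}\label{e:compare}
0\le\wh\Delta\le\kappa(\wh N)-\kappa(\wt N)+o_p(1).
\end{equation}
This also holds for integer $N$, because rounding $\wt N$ up changes $\ell$ by
$o_p(1)$, by Lemma~\ref{l:quad} and \eqref{e:kappa}.

As $\kappa$ is decreasing, we only have to show that $\wh N$ is not too small.
From \eqref{e:compare} and $\kappa\le0$ we get $\wh\Delta=O_p(\log N_0)$. Then
$\wh\beta$ is consistent by \eqref{e:growth}, and $m/\wh N=\wh\alpha+o_p(1)$
by \eqref{e:D1}. Also, $\Delta_3/m$ is the Kullback--Leibler divergence
between the uniform weights and the optimal weights $\wh q$. Pinsker's
inequality therefore gives
$\sum|\wh q_i-1/m|\le(2\wh\Delta/m)^{1/2}=o_p(1)$. For each constant $C>0$,
\eqref{e:lln} now yields
\[
\frac1{\wh\alpha}\ \ge\ \sum_{i\le m}\wh q_i\min\{w_i(\wh\beta),C\}
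=\frac{\E\{\delta\min(w,C)\}}{\alpha_0}+o_p(1).
\]
The expectation tends to $1$ as $C\to\infty$. Hence
$m/\wh N\le\alpha_0+o_p(1)$, that is, $\min(\wh N,N_0)/N_0=1+o_p(1)$.
Monotonicity and \eqref{e:kappa} give $\kappa(\wh N)\le\kappa(\wt N)+o_p(1)$.
Thus $\wh\Delta=o_p(1)$, and Lemma~\ref{l:quad} gives $\wh v=\wt v+o_p(1)$.

\medskip
\emph{Step 2: part (a).}
By \eqref{e:factor}, the matrix $T=S_{11}^{-1}S_{12}$ equals $A^{-1}B$. By
Step~1, \eqref{e:linear} and the central limit theorem, $\wh v$ has a centred
normal limit with the covariance of
\begin{equation}\label{e:influence}
A^{-1}\psi-TU^{-1}\psi_\pi .
\end{equation}
The last block of $\psi$ is a function of $(\delta,Z)$ with mean zero given
$\delta$, and the middle block has mean zero given $(\delta,Z)$. The three
blocks are thus uncorrelated, and $\var(\psi)=\Lambda^{-1}$. Also
$\var(\psi_\pi)=U$.

Since $\delta\psi_\pi=\delta\nabla_\eta\log\pi$, for square integrable
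$\delta g(Z,D)$ we have
\[
\E\{\delta g(Z,D)\psi_\pi^\T\}
=\E\sum_{k\ge1}g(Z,k)f(k,Z;\beta_0)\nabla_\eta^\T\pi(X,k;\eta_0).
\]
For $g=\nabla_\beta\log(f/\phi)$ this is $M$, and for $g=w$ it is $c^\T$. For
$g=1$ it is $\E(\dot\phi_\eta^\T)=\E\{I(D>0)\pi(1-\pi)W^\T\}=e_1^\T U$, where
$e_1=(1,0,\dots,0)^\T$, because the first entry of $W$ is $1$. Together,
\begin{equation}\label{e:cross}
\E(\psi\psi_\pi^\T)=B+Ae_\alpha e_1^\T U .
\end{equation}
The vectors $A^{-1}\psi$ and $TU^{-1}\psi_\pi$ therefore have variances
$-S_{11}^{-1}$ and $TU^{-1}T^\T$, and cross-covariance
$TU^{-1}T^\T+e_\alpha\zeta^\T$. So \eqref{e:influence} has covariance
\[
-S_{11}^{-1}-TU^{-1}T^\T-e_\alpha\zeta^\T-\zeta e_\alpha^\T=\Sigma_* .
\]

\medskip
\emph{Step 3: part (b).}
By \eqref{e:identity}, \eqref{e:kappa} and Step~1,
\begin{align*}
R(N_0)&=2\inf_{\beta,\alpha}\Delta(N_0,\beta,\alpha)+o_p(1)\\
&=\min_{v:\,t=0}\{-(v-\wt v)^\T S_{11}(v-\wt v)\}+o_p(1)
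=(s-V_{11})\,\wt t^{\,2}+o_p(1).
\end{align*}
For the second equality, apply Lemma~\ref{l:quad} at the minimizer of the
quadratic form. This gives one inequality and shows that the infimum is
$O_p(1)$. Applying the lemma at a point within $1/N_0$ of the infimum gives
the other. The last equality holds because $s-V_{11}$ is the Schur complement
of $-S_{1122}$ in the positive definite matrix $-S_{11}$. In particular,
$s-V_{11}>0$.

By Step~2, $\wt t$ has a centred normal limit with variance $\sigma^2$.
Finally, the first entry of \eqref{e:influence} equals $-1$ when $D=0$, so
$\sigma^2\ge P(D=0)>0$. \qed

\section{Proofs of Propositions~\ref{p:moments} and~\ref{p:needed}}
\label{a:amend}

\begin{proof}[Proof of Proposition~\ref{p:moments}]
Fix $z$ and $\theta$. Let $\E_c$ and $\var_c$ refer to the mass function
$f_c(k)=\pi(x,k;\eta)f(k,z;\beta)/\phi(z;\theta)$ on $k\ge1$. Differentiating
the series for $\phi$ gives, at $\theta$,
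\[
\nabla^2\log\phi=\E_c\{\nabla^2\log(\pi f)\}+\var_c\{\nabla\log(\pi f)\}.
\]
Up to a term free of $D$, the gradient of $\log(\pi f)$ has blocks $Dz$ and
$(1-\pi)W$. Its Hessian is
$-\diag\{v_fz^{\otimes2},\pi(1-\pi)W^{\otimes2}\}$. Bounding norms by traces,
we obtain
\[
\|\nabla^2\log\phi\|\le\{v_f+\var_c(D)+2\}\|z\|^2+2\E_c(D^2).
\]
In the Binomial model, $v_f$, $\var_c(D)$ and $\E_c(D^2)$ are at most $K^2$.

In the Poisson model, write $\lambda=v_f(z;\beta)$ and
$\nu_k=\pi(x,k+1;\eta)/\pi(x,k;\eta)$. The ratios $\nu_k$ are at most
$e^{\|\eta\|}$, and they are nonincreasing because $\log\pi$ is concave in
$k$. The recursion $(k+1)f_c(k+1)=\lambda\nu_kf_c(k)$ gives
$\E_c(D)=f_c(1)+\lambda\E_c(\nu_D)$ and
\[
\E_c\{D(D-1)\}=\lambda\E_c(D\nu_D)\le\lambda\E_c(D)\E_c(\nu_D)\le\{\E_c(D)\}^2.
\]
Thus $\var_c(D)\le\E_c(D)\le1+e^{\|\eta\|}\lambda$. If
$\|\theta-\theta_0\|\le1/\|z\|$, then $\|\eta\|\le\|\eta_0\|+1$ and
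$\lambda\le e\,v_f(z;\beta_0)$.

In both models, the inequality in (C2) therefore holds with
\[
\rho^2=C\bigl\{1+\delta(v_0\|Z\|^2+v_0^2)+I(D>0)(\|Z\|^2+D^2)\bigr\},
\qquad v_0=v_f(Z;\beta_0),
\]
for a large constant $C$. Here $\E(\delta v_0\|Z\|^2)$ is the trace of the
first term of $J$. Also $\E(v_0^2)\le\E(D^2)$, since $v_0\le\E(D\mid Z)$. Hence
$\E(\rho^2)<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:needed}]
(a) Let $(t,h,a)$, $G$ and $G_\pi$ now denote the joint normal limits, and
suppose that $(t,h,a)$ has a positive definite covariance of the form
$\Sigma$. As the first row of $S_{12}$ is zero, the first row of
$S_{11}\Sigma$ is $(-1,0,\dots,0)$. So $(\Sigma^{-1})_{11}=-V_{11}$, and the
residual variance in the regression of $t$ on $(h,a)$ is
$(1-\alpha_0)/\alpha_0$. By \eqref{e:linear}, the variable
$t+a/\alpha_0=G_1/\alpha_0$ has exactly this variance. It must be the
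residual, so $G_1$ is uncorrelated with $(h,a)$. But \eqref{e:linear} also
gives $a/\alpha_0-b^\T h=G_3+c^\T U^{-1}G_\pi$. By \eqref{e:cross}, the
covariance of this variable with $G_1$ is
$c^\T e_1=\E\{\delta w(1-\pi)\}>0$, a contradiction.

(b) Take $K=2$. Let $Y$ be symmetric with $P(|Y|>y)=y^{-p}$ for $y\ge1$, and
let $X=\log|Y|$. Put $\beta_0=(0,2,0)^\T$ and $\eta_0=(\eta_{01},0,0)^\T$, so
that $\pi$ is a constant $\pi_0$. The probability of escaping capture on one
occasion is $1/(1+Y^2)$. Thus $\phi\ge3\pi_0/4$, and $v_f\|Z\|^2$ and the
first two $\beta$-derivatives of $f$ are bounded. Since $X$ is exponential,
all expectations in \eqref{e:moments} are finite. The function $\phi$ is not
constant, and the entries of each of $Z$ and $W$ are linearly independent on
$\{D>0\}$. So $\gamma>0$, the matrices $J$ and $U$ are positive definite, and
(C1) holds. By \eqref{e:factor},
\[
A\Sigma A^\T=\Lambda^{-1}-BU^{-1}B^\T .
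\]
As $\pi_0\to1$, we have $B=O(1-\pi_0)$ and $U^{-1}=O\{(1-\pi_0)^{-1}\}$, while
$\Lambda^{-1}$ has a positive definite limit. Fix $\pi_0$ so close to $1$ that
$\Sigma$ is positive definite.

It suffices to show that $\wh h=O_p(1)$ forces its last entry $\wh h_3$ to be
$o_p(1)$. Compare the estimator in \eqref{e:split} with the point
$\beta=\beta_0$, $N=\sum w_i(\beta_0)$, $\alpha=m/N$. Since
$-r(m)\le\kappa\le0$, this gives
\begin{equation}\label{e:lower}
\ell_c(\wh\beta,\wh\eta)-\ell_c(\beta_0,\wh\eta)\ge-r(m)-o_p(1),
\qquad r(m)=O_p(\log N_0).
\end{equation}
Up to a term free of $\beta$, $\ell_c$ is the logistic log-likelihood of the
indicators $I(d_i=2)$, with log odds
\[
\beta^\T z_i-\log2+\log\{\pi(x_i,2;\wh\eta)/\pi(x_i,1;\wh\eta)\}.
\]
The last term is at most $|\wh\eta_3|$ in absolute value. This is
$O_p(N_0^{-1/2})$, because the expansion of $\wh u$ used only the logistic
part of (C2), which holds as $\E\|W\|^2<\infty$. Since $\E\|Z\|<\infty$, the
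$\beta$-score at $(\beta_0,\wh\eta)$ is $O_p(N_0^{1/2})$. Each logistic summand
is concave and so lies below its tangent at $\beta_0$. The increments of these
tangents from $\beta_0$ to $\wh\beta$ add up to $O_p(1)$.

Fix $\varepsilon>0$ and $\mu\in(1/2,1/p)$. With probability tending to one,
there are complete cases with $d_i=2$ and $N_0^\mu\le|y_i|\le2N_0^\mu$ for
both signs of $y_i$. If $|\wh h_3|\ge\varepsilon$, then for one of them the
log odds at $\wh\beta$, and hence the summand, is at most
$-\varepsilon N_0^{\mu-1/2}+O_p(\log N_0)$. The tangent of that summand has
value $o_p(1)$ at $\wh\beta$, since its value and gradient at $\beta_0$ are
$O_p(1/|y_i|)$. The left side of \eqref{e:lower} is then at most
$-\varepsilon N_0^{\mu-1/2}+O_p(\log N_0)$. Comparing the two bounds gives
$P(|\wh h_3|\ge\varepsilon)\to0$.
\end{proof}

\end{document}
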